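# Write costs of nested bilinear algorithms via weighted rank expansion of Kronecker powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ju, Zhang and Solomonik used rank expansion to show that Strassen's algorithm moves $\Omega(n^{\log_2 7}/M^{\log_2 3-1})$ words between slow memory and a fast memory of size $M$. Their bound allows the additions to be organized arbitrarily, provided that each product is formed once, and it is weaker than the bound known for the usual recursion. We show that, in this model, the rank expansion of the decoding matrix governs the number of *writes*. For any fixed bilinear algorithm with linearly independent outputs, nested $k$ times, a family of linear programs gives the least number of writes up to a factor polynomial in $k$. For Strassen's algorithm with $n$ a power of two, we determine this number up to a constant factor for all $M\ge5$. The expression $n^{\log_2 7}/M^{\log_2 3-1}$ is the optimal write cost up to $M=n^{0.412\ldots}$, after which two new exponents appear. We also prove a tradeoff between reads and writes for Strassen's algorithm, and construct executions that attain all of it when $M$ lies between an absolute constant and $n^{3/8}$.

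**Keywords.** Communication lower bounds · Write-efficient algorithms · Bilinear algorithm · Kronecker product · Rank expansion · Strassen's algorithm

## 1 Introduction

The cost of a large numerical computation often depends more on its memory traffic than on its arithmetic. The two directions of this traffic need not cost the same. On nonvolatile memory, for example, a write can be much more expensive than a read [5, 6]. It is therefore useful to know how few writes an algorithm can perform, and how many reads it must spend to save them.

Hong and Kung [10] bounded total traffic by studying the dependency directed acyclic graph (DAG) of a computation. For the recursive DAG of Strassen's algorithm [15] on $n\times n$ matrices, with a fast memory of size $M\le n^2$, Ballard, Demmel, Holtz and Schwartz [3] showed that the optimal traffic has order

$$Q_0=\frac{n^{\log_2 7}}{M^{\log_4 7-1}}.$$

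Bilardi and De Stefani [4] extended the lower bound to schedules that recompute values. Carson et al. [6] showed that, without recomputation, this DAG also requires $\Omega(Q_0)$ writes, whereas blocked classical multiplication needs only $O(n^2)$. Gu [9] saves writes in fast matrix multiplication by performing additional multiplications, which changes the bilinear algorithm.

A bilinear algorithm prescribes a set of products but leaves the additions open, so it has many DAGs. Solomonik, Demmel and Hoefler [14] obtained lower bounds for all of them at once from the ranks of column subsets of the three matrices that define the algorithm. Ju, Zhang and Solomonik [11] showed how these ranks behave under Kronecker products. For Strassen's algorithm they obtained the bound

$$\Omega\left(\frac{n^{\log_2 7}}{M^{\log_2 3-1}}+n^2\right) \tag{1}$$

on reads plus writes. The exponent $\log_2 3$ comes from triples of columns of rank two. They suspected that (1) is not tight, and suggested that the loss might come from treating all columns as if they shared this low-rank structure [11, Sections 6.1 and 7].

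We show that (1) holds for writes alone, and that for writes it is attained whenever $M\le n^{0.412}$. Reorganizing Strassen's additions can thus save a polynomial factor in writes without changing any multiplication. For larger $M$ we improve (1) to the exact order of the write cost; see Table 1. These results refine a general formula for the write cost of a nested bilinear algorithm.

The saving has a price in reads. For $M\le n^2$, an execution of Strassen's algorithm with $W$ writes and $Q$ total transfers satisfies $W^{1-q}Q^{q}\ge Q_0/5$, where $q=0.3099\ldots$. We construct executions that match this inequality, along its whole range when $M$ lies between a constant and $n^{3/8}$.

**Table 1.** Bounds for Strassen's algorithm when each product is formed once. Constant factors are omitted and exponents are rounded. The last column gives matching upper and lower bounds.

| Range of $M$ | Writes, recursive DAG [6] | Lower bound on reads plus writes, all DAGs [11] | Writes, best DAG (Theorem 2) |
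|---|---|---|---|
| $5$ to $n^{0.413}$ | $n^{2.807}/M^{0.404}$ | $n^{2.807}/M^{0.585}$ | $n^{2.807}/M^{0.585}$ |
| $n^{0.413}$ to $n^{1.094}$ | $n^{2.807}/M^{0.404}$ | $n^{2.807}/M^{0.585}$ | $n^{2.729}/M^{0.395}$ |
| $n^{1.094}$ to $n^2$ | $n^{2.807}/M^{0.404}$ | $n^{2.807}/M^{0.585}+n^2$ | $n^{2.655}/M^{0.328}$ |

Section 2 fixes the model and Section 3 states the results. In Section 4 we reduce the write cost to a problem of covering the columns of the decoding matrix by sets of small rank. We bound this problem from below by a weighted form of the Kronecker product inequality of [11]. The underlying rank estimate is a version of the grid compactification in [11, Section 4], and is closely related to Schaathun's bound for product codes [13].

Section 5 constructs covers, using the type covering argument of rate distortion theory [8]. Section 6 treats Strassen's algorithm. There we choose a different decomposition at each node of the recursion, as in the rebalancing method for depth-two circuits [1, 2, 12]. Our general formula is similar in form to the duality theorem that Alman and Li [2] prove for that method.

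## 2 Notation, Model, and Preliminaries

### 2.1 Notational Conventions

We work over an arbitrary field and write $[R]=\{1,\dots,R\}$. If $\mathbf X$ has columns $\mathbf x_1,\dots,\mathbf x_R$, then the columns of $\mathbf X^{\otimes k}$ are $\mathbf x_w=\mathbf x_{w_1}\otimes\cdots\otimes\mathbf x_{w_k}$, indexed by words $w\in[R]^k$. The empty word has column $1$. For $S\subseteq[R]^k$, let

$$r_X(S)=\dim\operatorname{span}\{\mathbf x_w:w\in S\}.$$

Ranks multiply on Cartesian products: $r_X(S\times S')=r_X(S)\,r_X(S')$. For a real vector $\nu$, we write $\nu(F)=\sum_{i\in F}\nu_i$. Implied constants may depend on the base algorithm, but not on $k$ or $M$.

### 2.2 Bilinear Algorithms and Their Executions

A *bilinear algorithm* is a triple $(\mathbf A,\mathbf B,\mathbf C)$ of matrices with $R\ge2$ columns. On inputs $x,y$ it forms the products $\pi_i=(\mathbf a_i^Tx)(\mathbf b_i^Ty)$ and returns $\mathbf C\pi$. We assume throughout that no column is zero and that the *decoding matrix* $\mathbf C$ has full row rank. The $k$-fold *nested* algorithm is $(\mathbf A^{\otimes k},\mathbf B^{\otimes k},\mathbf C^{\otimes k})$.

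An *execution* uses a fast memory of $M$ words and an unbounded slow memory. Each word holds a value of one of three kinds: a linear form in $x$, a linear form in $y$, or a formal linear combination of the products. The inputs start in slow memory, and the outputs must end there. A step does one of the following:

- *reads* a value from slow to fast memory, *writes* a value from fast to slow memory, or discards a value;
- forms a linear combination of at most two values of the same kind in fast memory;
- forms a product from its two operands in fast memory.

**Each product is formed exactly once.** The linear steps are unrestricted, and different steps may produce the same linear form. These executions correspond to schedules of the execution DAGs of [14, Definition 4.1], which are also used in [11]. The restriction on products is necessary for a nontrivial write bound, since otherwise each output could be computed from scratch and written once.

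We denote by $W$ the number of writes of an execution and by $Q$ its number of reads plus writes. The least $W$ over all executions of the $k$-fold nested algorithm is $W_k^*(M)$. This minimum places no limit on reads or additions.

### 2.3 Weighted Rank Expansion

For $p\ge1$, call a vector $\nu\in\mathbb R_{\ge0}^R$ *$p$-admissible* for $\mathbf X$ if

$$\nu(F)\le r_X(F)^p\qquad\text{for all }F\subseteq[R].$$

The all-ones vector is $p$-admissible exactly when $t\mapsto t^{1/p}$ is a rank expansion lower bound in the sense of [11]. For real $M\ge1$, define

$$\tau(p)=\max\{\nu([R]):\nu\text{ is }p\text{-admissible for }\mathbf C\},\qquad \Phi_k(M)=\sup_{p\ge1}\frac{\tau(p)^k}{M^{p-1}}.$$

Each $\tau(p)$ is the value of a linear program that depends only on the base matrix.

The singleton constraints give $\nu(F)\le R$. Hence the constraints with $r_C(F)\ge2$ are redundant for $p\ge\log_2R$, and $\tau$ is constant in that range. The supremum may therefore be restricted to $p\le\log_2R$, which gives

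$$\Phi_k(M)\le\alpha^{\log_2R-1}\,\Phi_k(\alpha M)\qquad(\alpha\ge1). \tag{2}$$

## 3 Summary of Main Results

Our first result shows that the weighted rank expansion of the decoding matrix determines the write cost.

**Theorem 1.** *Fix a bilinear algorithm as in Section 2.2. For all $k\ge1$ and $M\ge5$,*

$$\frac{\Phi_k(M)}{R}\le W_k^*(M)\le(k+1)^{O(1)}\,\Phi_k(M).$$

*Suppose also that no two columns of $\mathbf C$ are parallel, and let $\gamma\ge1$ be least such that $|F|\le r_C(F)^\gamma$ for all $F\subseteq[R]$. If $M^{\gamma-1}\le(R/(R-1))^k$, then*

$$W_k^*(M)=\Theta\left(R^k/M^{\gamma-1}\right).$$

The proof is completed in Section 5.3. For Strassen's algorithm we remove the polynomial factor at every memory size. Let $p_j$ be the solution of

$$(j+1)^{p}-j^{p}=2\qquad(j=1,2,3),$$

so that $p_1=\log_23$, $p_2=1.3949\ldots$ and $p_3=1.3276\ldots$.

**Theorem 2.** *For Strassen's algorithm with $n=2^k$ and $M\ge5$,*

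$$W_k^*(M)=\Theta\left(\frac{n^{\log_27}}{M^{\log_23-1}}+\frac{n^{\log_2(2^{p_2}+4)}}{M^{p_2-1}}+\frac{n^{2p_3}}{M^{p_3-1}}+n^2\right).$$

We prove this in Section 6.2. The last result accounts for reads and arithmetic as well. Put

$$q=\frac{\ln(9/7)}{\ln(9/4)}=0.3099\ldots.$$

**Theorem 3.** *Consider Strassen's algorithm with $n=2^k$ and $M\le n^2$.*

*(i) Every execution satisfies $W^{1-q}Q^q\ge Q_0/5$.*

*(ii) There is an absolute constant $M_0$ with the following property. If $M\ge M_0$ and*

$$1\le s\le\min\{M,\,(n^2/M)^{3/13}\}^{\log_23-1},$$

*then some execution has $W=O(s^{-q}Q_0)$ and $Q=O(s^{1-q}Q_0)$. It performs $O(n^{\log_27}+s^{1-q}Q_0\log M)$ arithmetic operations.*

The two parts are proved in Sections 6.3 and 6.4.

For $M_0\le M\le n^{3/8}$, the parameter $s$ ranges over all of $[1,M^{\log_23-1}]$. At the upper end we obtain the optimal number of writes with $O(n^{\log_27})$ transfers and $O(n^{\log_27}\log M)$ operations. Theorems 2 and 3 therefore describe the entire tradeoff in this range. At the lower end, part (i) shows that $Q=\Omega(Q_0)$ always, and that $Q=O(Q_0)$ forces $W=\Omega(Q_0)$.

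If a write costs as much as $s$ reads, with $M$ and $s$ as in part (ii), then the optimal cost is $\Theta(s^{1-q}Q_0)$. The lower bound follows from part (i) and $Q+sW\ge Q^q(sW)^{1-q}$.

## 4 Rank Analysis of Writes via Low-Rank Covers

For real $M\ge1$, let $\kappa_k(M)$ be the least value of $\sum_Sr_C(S)$ over all covers of $[R]^k$ by sets $S$ with $r_C(S)\le M$. We call this sum the *total rank* of the cover. We first show that $\kappa_k$ captures the write cost, and then bound it from below.

### 4.1 Reducing Executions to Covers

The next lemma is the segment argument of [10, 14], with the two directions of traffic kept separate.

**Lemma 4.** *Suppose that an interval of an execution forms the products indexed by $S$ and performs $L'$ reads and $W'$ writes. Then*

$$r_A(S)\le M+L',\qquad r_C(S)\le M+W'.$$

*If the interval ends the execution, then $r_C(S)\le W'$.*

*Proof.* Every form in $x$ used during the interval lies in the span of those initially in fast memory and those read. This gives the first inequality.

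For the second, project every combination of products onto the coordinates in $S$. Values formed before the interval project to zero, since each product is formed only once. Let $V$ be spanned by the projections of the values written during the interval and of those in fast memory at its end. Then $\dim V\le M+W'$.

At the end of the interval, every combination of products in either memory projects into $V$. Later products project to zero, so all later values project into $V$ too. The outputs project to the rows of the submatrix of $\mathbf C^{\otimes k}$ with columns $S$. Hence $r_C(S)\le\dim V$.

If the interval is final, the outputs are already in slow memory at its end, so the contents of fast memory can be omitted from $V$. ∎

**Proposition 5.** *For $M\ge5$, we have $\tfrac12\kappa_k(2M)\le W_k^*(M)\le2\kappa_k(M/5)$.*

*Proof.* Split an execution into $\lceil W/M\rceil$ intervals, each with exactly $M$ writes except the last, which has at most $M$. By Lemma 4, the products of each interval have $r_C$ at most twice its number of writes. They form a cover by sets of rank at most $2M$, with total rank at most $2W$.

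Conversely, take an optimal cover for $\kappa_k(M/5)$ and make its sets disjoint. For each set $S$, factor the corresponding submatrix of $\mathbf C^{\otimes k}$ as $\mathbf U_S\mathbf V_S$, where $\mathbf V_S$ has $r_C(S)\le M/5\le M-4$ rows. Accumulate $\mathbf V_S\pi_S$ in fast memory, one product at a time, and then write it. Four further words suffice to build each pair of operands directly from the inputs and to update the accumulators.

Finally, compute each entry of $\sum_S\mathbf U_S(\mathbf V_S\pi_S)$ and write it once. The number of outputs is $\operatorname{rank}\mathbf C^{\otimes k}\le\kappa_k(M/5)$. ∎

### 4.2 Weighted Ranks under Kronecker Products

For $S\subseteq[R]^k$, define the fibers $S_i=\{w\in[R]^{k-1}:iw\in S\}$.

**Lemma 6.** *If $p\ge1$ and $\nu$ is $p$-admissible for $\mathbf X$, then*

$$\sum_i\nu_i\,r_X(S_i)^p\le r_X(S)^p.$$

*Proof.* For $t=1,2,\dots$, put $F_t=\{i:r_X(S_i)\ge t\}$. These sets are nested. By extending bases from the smallest to the largest, we find a set $I$ of independent columns of $\mathbf X$ with $|I\cap F_t|=r_X(F_t)$ for every $t$. The subspaces $\mathbf x_i\otimes\operatorname{span}\{\mathbf x_w:w\in S_i\}$, for $i\in I$, form a direct sum. Therefore

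$$r_X(S)\ge\sum_{i\in I}r_X(S_i)=\sum_tr_X(F_t).$$

The function $i\mapsto r_X(S_i)$ is the sum of the indicators of the sets $F_t$. Minkowski's inequality and admissibility now give

$$\Big(\sum_i\nu_i\,r_X(S_i)^p\Big)^{1/p}\le\sum_t\nu(F_t)^{1/p}\le\sum_tr_X(F_t)\le r_X(S).\qquad∎$$

**Lemma 7.** *For all $M\ge1$, we have $\kappa_k(M)\ge\Phi_k(M)$.*

*Proof.* Let $\nu$ attain $\tau(p)$. Lemma 6 and induction on $k$ give $\nu^{\otimes k}(S)\le r_C(S)^p$ for all $S\subseteq[R]^k$. For any cover by sets of rank at most $M$, it follows that

$$\tau(p)^k\le\sum_S\nu^{\otimes k}(S)\le M^{p-1}\sum_Sr_C(S).\qquad∎$$

## 5 Write Bounds via Covers of Kronecker Powers

We give two constructions. The first is explicit and is optimal for small memories. The second is random and applies at every memory size.

### 5.1 Tiles

Fix a nonempty set $\Lambda\subseteq[R]$ and an integer $d\ge0$. Given a word $w\in[R]^\ell$, replace its first $d$ letters belonging to $\Lambda$ by stars. If there are fewer than $d$ such letters, replace all of them. The *tile* of $w$ consists of the words obtained by filling the stars with arbitrary letters of $\Lambda$.

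Filling the stars does not change which positions carry letters of $\Lambda$. The tiles therefore partition $[R]^\ell$. We identify a tile $T$ with its starred pattern and write $f(T)\le d$ for its number of stars.

**Lemma 8.** *Let $r=r_C(\Lambda)$. A tile $T$ has rank $r^{f(T)}$, and the tiles of $[R]^\ell$ satisfy*

$$\sum_Tr^{f(T)}\le R^\ell\,(r/|\Lambda|)^d+(R-|\Lambda|+r)^\ell.$$

*Proof.* A tile is a Cartesian product of singletons and $f(T)$ copies of $\Lambda$. It has $|\Lambda|^{f(T)}$ words and rank $r^{f(T)}$. If $N(w)$ counts the letters of $w$ in $\Lambda$, then

$$\sum_Tr^{f(T)}=\sum_w(r/|\Lambda|)^{\min\{d,N(w)\}}\le\sum_w(r/|\Lambda|)^d+\sum_w(r/|\Lambda|)^{N(w)}.$$

The last sum factors over the $\ell$ positions. ∎

The positions of the stars depend on the word. This lets a single low-rank set of base columns serve almost every column of a high Kronecker power.

### 5.2 Random Boxes

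We use natural logarithms for entropy $H$ and mutual information $I$, along with two standard facts [7]. First, mutual information is convex in the joint distribution when one marginal is fixed. Second, over an alphabet of size $b$, the number of sequences of length $k$ with a given empirical distribution $\eta$ lies between $(k+1)^{-b}e^{kH(\eta)}$ and $e^{kH(\eta)}$.

**Lemma 9.** *For all $k\ge1$ and $M\ge1$, we have $\kappa_k(M)\le(k+1)^{O(1)}\Phi_k(M)$.*

*Proof.* Words in $[R]^k$ have at most $(k+1)^R$ empirical distributions. It suffices to cover the words with one such distribution $\mu$.

*Step 1. Choice of a box shape.* Let $\mathcal J$ be the polytope of distributions of pairs $(X,F)$ with $X\in F\subseteq[R]$ and $X\sim\mu$. On $\mathcal J$, the function $I=I(X;F)$ is continuous and convex, and $\rho=\mathbb E\ln r_C(F)$ is linear.

Fix $p\ge1$. By linear programming duality, there are numbers $z_F\ge0$ with

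$$\sum_{F\ni i}z_F\ge1\quad(i\in[R]),\qquad\sum_Fz_F\,r_C(F)^p=\tau(p).$$

Given $X=i$, choose $F\ni i$ with probability proportional to $z_F$. Then $\Pr(F\mid X)\le z_F$, and Jensen's inequality gives

$$I+p\rho=\mathbb E\ln\frac{\Pr(F\mid X)\,r_C(F)^p}{\Pr(F)}\le\ln\sum_Fz_F\,r_C(F)^p=\ln\tau(p).$$

Consequently,

$$\sup_{p\ge1}\ \min_{\mathcal J}\ \Big[I+\rho+(p-1)\Big(\rho-\frac{\ln M}{k}\Big)\Big]\le\frac{\ln\Phi_k(M)}{k}.$$

The bracket is continuous and convex on the compact convex set $\mathcal J$, and affine in $p$. The minimax theorem lets us exchange the supremum and the minimum. Some distribution in $\mathcal J$ therefore satisfies

$$e^{k\rho}\le M,\qquad e^{k(I+\rho)}\le\Phi_k(M).$$

*Step 2. Rounding.* Round the probability of each pair $(i,F)$ with $|F|\ge2$ down to a multiple of $1/k$, and move the remainder to $(i,\{i\})$. All probabilities are now multiples of $1/k$, the marginal $\mu$ is unchanged, and $\rho$ has not increased. Each probability changes by $O(1/k)$, so $kI$ changes by $O(\log(k+1))$.

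*Step 3. Covering.* Choose $(F_1,\dots,F_k)$ uniformly among the sequences whose empirical distribution is the law of $F$. The box $F_1\times\cdots\times F_k$ has rank $e^{k\rho}\le M$.

Fix a word $w$ with distribution $\mu$. The box contains $w$ whenever the pairs $(w_j,F_j)$ have the rounded joint distribution. Apply the counting estimate separately to the positions of each letter of $w$. This shows that the event has probability at least

$$(k+1)^{-O(1)}e^{kH(F\mid X)-kH(F)}=(k+1)^{-O(1)}e^{-kI}.$$

By a union bound over at most $R^k$ words, $(k+1)^{O(1)}e^{kI}$ independent boxes cover all words with distribution $\mu$ with positive probability. Their total rank is at most $(k+1)^{O(1)}\Phi_k(M)$. ∎

### 5.3 Proof of the General Write Bound (Theorem 1)

Proposition 5, Lemma 7 and (2) give $W_k^*(M)\ge\frac12\Phi_k(2M)\ge\Phi_k(M)/R$. Proposition 5, Lemma 9 and (2) give the upper bound.

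For the second statement, the all-ones vector is $\gamma$-admissible, so $\Phi_k(M)\ge R^kM^{1-\gamma}$. If $\gamma=1$, the cover by singletons matches this bound. Otherwise, minimality of $\gamma$ gives a set $\Lambda$ with $r=r_C(\Lambda)\ge2$ and $|\Lambda|=r^\gamma\ge r+1$. Lemma 8 with $d=\lfloor\log_r(M/5)\rfloor$ yields

$$\kappa_k(M/5)=O\big(R^kM^{1-\gamma}+(R-1)^k\big).$$

The hypothesis on $M$ makes the first term dominant, and Proposition 5 completes the proof. ∎

## 6 Application to Strassen's Algorithm

### 6.1 Ranks of the Base Matrices

Strassen's products are

$$\begin{aligned}
\pi_1&=(x_{11}+x_{22})(y_{11}+y_{22}),&\pi_2&=(x_{21}+x_{22})y_{11},\\
\pi_3&=x_{11}(y_{12}-y_{22}),&\pi_4&=x_{22}(y_{21}-y_{11}),\\
\pi_5&=(x_{11}+x_{12})y_{22},&\pi_6&=(x_{21}-x_{11})(y_{11}+y_{12}),\\
\pi_7&=(x_{12}-x_{22})(y_{21}+y_{22}).
\end{aligned}$$

The outputs are $\pi_1+\pi_4-\pi_5+\pi_7$, $\ \pi_3+\pi_5$, $\ \pi_2+\pi_4$ and $\pi_1-\pi_2+\pi_3+\pi_6$. Each of the three matrices has rank four, and their columns satisfy

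$$\begin{aligned}
\mathbf a_1&=\mathbf a_3+\mathbf a_4=\mathbf a_2-\mathbf a_6=\mathbf a_5-\mathbf a_7,\\
\mathbf b_1&=\mathbf b_2+\mathbf b_5=\mathbf b_6-\mathbf b_3=\mathbf b_7-\mathbf b_4,\\
\mathbf c_1&=\mathbf c_6+\mathbf c_7=\mathbf c_4-\mathbf c_2=\mathbf c_3-\mathbf c_5.
\end{aligned} \tag{3}$$

Call $\{3,4\},\{2,6\},\{5,7\}$ the *$A$-pairs*. Likewise, the *$B$-pairs* are $\{2,5\},\{3,6\},\{4,7\}$ and the *$C$-pairs* are $\{6,7\},\{2,4\},\{3,5\}$. Modulo column 1, the three pairs of a matrix give three independent directions. Thus, for $X\in\{A,B,C\}$ and $F\subseteq[7]$,

$$r_X(F)=\#\{X\text{-pairs meeting }F\}+\begin{cases}1&\text{if }F\text{ contains }1\text{ or a whole }X\text{-pair},\\0&\text{otherwise.}\end{cases} \tag{4}$$

In particular, a nonempty set of rank $r$ has at most $2r-1$ elements. If $r\ge2$, at most $2r-2$ of them differ from 1. The exponent in Theorem 1 is $\gamma=\log_23$, and we keep this value of $\gamma$ below.

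### 6.2 Proof of the Write Bound (Theorem 2)

For $r\in[4]$, put $\phi_r(p)=r^p+8-2r$. Set $p_4=1$ and $t_j=\phi_j(p_j)$, so that

$$t_1=7,\qquad t_2=2^{p_2}+4=6.629\ldots,\qquad t_3=4^{p_3}=6.299\ldots,\qquad t_4=4.$$

By the definition of $p_j$,

$$\phi_r(p_j)=t_j\qquad\text{for }j\in\{r-1,r\}\cap[4]. \tag{5}$$

Let $g_j(k,M)=t_j^kM^{1-p_j}$ and $G=g_1+g_2+g_3+g_4$. Then $G$ is the expression in Theorem 2. By Proposition 5, it suffices to prove that $\kappa_k(M)=\Theta(G(k,M))$ for all real $M\ge1$.

*Step 1. Lower bound.* Fix $j\le3$. The function $r\mapsto\phi_r(p_j)$ is convex and equals $t_j$ at both $j$ and $j+1$. Hence $t_j\le\phi_r(p_j)$ for every $r\in[4]$.

Give column 1 weight $t_j-6\in[0,1]$ and every other column weight 1. A set of rank one has weight at most 1. A set of rank $r\ge2$ has weight at most

$$t_j-6+(2r-2)\le\phi_r(p_j)+2r-8=r^{p_j}.$$

These weights are $p_j$-admissible and sum to $t_j$. Lemma 7 gives $\kappa_k\ge g_j$. Also $\kappa_k\ge\operatorname{rank}\mathbf C^{\otimes k}=g_4$, so $\kappa_k\ge G/4$.

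*Step 2. Four recurrences.* Let $F_r$ consist of 1 and $r-1$ of the $C$-pairs. It has rank $r$ and omits $8-2r$ columns. Cover $F_r\times[7]^{k-1}$ and each set $\{i\}\times[7]^{k-1}$ with $i\notin F_r$ separately. For $M\ge r$, this gives

$$\kappa_k(M)\le r\,\kappa_{k-1}(M/r)+(8-2r)\,\kappa_{k-1}(M). \tag{6}$$

Let $D_r$ be the linear operator on functions of $(k,M)$ defined by the right-hand side. Direct substitution gives

$$D_rg_j=\frac{\phi_r(p_j)}{t_j}\,g_j.$$

This ratio is always at most $9/4$. By (5), it equals 1 when $j\in\{r-1,r\}$.

*Step 3. Choice of recurrence.* Write $M=2^{\theta k}$. Then $g_j=2^{ke_j(\theta)}$, where $e_j(\theta)=\log_2t_j-(p_j-1)\theta$. The slopes of these four lines increase with $j$, and consecutive lines cross at

$$\theta_1=0.412\ldots,\qquad\theta_2=1.094\ldots,\qquad\theta_3=2.$$

The lines therefore appear on their upper envelope in order. Choose $r=1,2,3,4$ according as $\theta$ lies in

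$$[0,\tfrac14),\qquad[\tfrac14,\tfrac34),\qquad[\tfrac34,\tfrac32),\qquad[\tfrac32,\infty).$$

For $k\ge4$, this choice satisfies $M\ge r$.

On the closure of the $r$th interval, every line with $j\notin\{r-1,r\}$ lies at least some absolute $\delta>0$ below the envelope. For the bounded intervals this follows by compactness. For the last interval, $e_3-e_1$ and $e_3-e_2$ are positive at $3/2$ and increasing. Each such $g_j$ is thus at most $2^{-\delta k}G$, and

$$(D_rG)(k,M)\le(1+9\cdot2^{-\delta k})\,G(k,M).$$

For $k\le3$, we have $\kappa_k\le7^3G$. Induction using (6) now gives

$$\kappa_k(M)\le7^3\prod_{i=4}^{k}(1+9\cdot2^{-\delta i})\cdot G(k,M).$$

The product is bounded independently of $k$. ∎

**Remark.** By (4), the same covering bounds hold for $\mathbf A^{\otimes k}$ and $\mathbf B^{\otimes k}$. Take $M\le n^{\theta_1}$, and repeatedly merge two sets of rank at most $M/2$ in an optimal cover. This covers the columns of any one matrix by $O(7^k/M^\gamma)$ sets of rank at most $M$. In this range, the low-rank structure discussed in [11] does extend across the whole Kronecker power, and counting low-rank sets for a single matrix cannot improve (1). The next argument uses two matrices together.

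### 6.3 Proof of the Tradeoff Lower Bound (Theorem 3(i))

Put $p_*=\gamma(1-q)=1.093\ldots$. The definition of $q$ gives $p_*+q=\log_47$.

**Lemma 10.** *Every $S\subseteq[7]^k$ satisfies $|S|\le r_A(S)^q\,r_C(S)^{p_*}$.*

*Proof.* Let $\lambda=q/(1-q)=\ln(9/7)/\ln(7/4)$, which is less than $1/2$.

*Step 1. An inequality for the base matrices.* We claim that for each nonempty $F\subseteq[7]$ there is a vector $\xi$, 1-admissible for $\mathbf A$ and positive on $F$, such that

$$\sum_{i\in F}\xi_i^{-\lambda}\le r_C(F)^\gamma. \tag{7}$$

Indicators of independent column sets are 1-admissible, as are their averages. There are three cases.

- Suppose that $F$ is independent in $\mathbf A$. Its indicator works, because $|F|\le2r-1\le r^\gamma$ for $r=r_C(F)\in[4]$. By (4), this case includes all sets with $r_C(F)\le2$, since no $C$-pair is an $A$-pair. It also includes all three-element sets that omit 1.

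- Suppose that $r_C(F)=4$. The constant vector $4/7$ is 1-admissible, since $2r-1\le7r/4$ for $r\le4$. The sum in (7) is at most $7(7/4)^\lambda=9=4^\gamma$.

- In the remaining case, $r_C(F)=3$ and $F$ lies in a set $F'$ made of 1 and two $C$-pairs. Each of the three such sets $F'$ contains exactly one $A$-pair $\{i,j\}$. Deleting any one of $1,i,j$ from $F'$ leaves a set independent in $\mathbf A$. The average of these three indicators is $2/3$ on $\{1,i,j\}$ and 1 on the rest of $F'$. The sum in (7) is at most $3\sqrt{3/2}+2<5.68$, while $3^\gamma>5.70$.

*Step 2. Induction on $k$.* The cases $k=0$ and $S=\emptyset$ are immediate. Otherwise, set $u_i=r_A(S_i)/r_A(S)$ and $\nu_i=u_i^q$. Given $F$, take $\xi$ from Step 1. Lemma 6 with $p=1$ gives $\sum_i\xi_iu_i\le1$. By Hölder's inequality and (7),

$$\nu(F)\le\Big(\sum_{i\in F}\xi_iu_i\Big)^q\Big(\sum_{i\in F}\xi_i^{-\lambda}\Big)^{1-q}\le r_C(F)^{p_*}.$$

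Thus $\nu$ is $p_*$-admissible for $\mathbf C$. Since $p_*\ge1$, the induction hypothesis and Lemma 6 give

$$|S|=\sum_i|S_i|\le r_A(S)^q\sum_i\nu_i\,r_C(S_i)^{p_*}\le r_A(S)^q\,r_C(S)^{p_*}.\qquad∎$$

To prove Theorem 3(i), split an execution into $N=\lceil W/M\rceil$ intervals with at most $M$ writes each. Let $L_j$ be the number of reads in interval $j$. Since $W\ge n^2\ge M$, we have $NM\le2W$. Lemmas 4 and 10, followed by concavity, give

$$7^k\le(2M)^{p_*}\sum_{j=1}^N(M+L_j)^q\le(2M)^{p_*}N^{1-q}(2Q)^q\le2^{p_*+1}M^{\log_47-1}\,W^{1-q}Q^q.$$

The result follows because $2^{p_*+1}<5$. ∎

### 6.4 Proof of the Tradeoff Upper Bound (Theorem 3(ii))

We use the tiles of Section 5.1 with $\Lambda=\{1,6,7\}$. The difficulty is to supply their operands. Storing all operands takes too many writes, while building each one from the inputs takes too many reads. We store a small fraction of them and recover the others from the following consequences of (3):

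$$\mathbf a_6=\mathbf a_2-\mathbf a_1,\qquad\mathbf a_7=\mathbf a_5-\mathbf a_1,\qquad\mathbf b_6=\mathbf b_1+\mathbf b_3,\qquad\mathbf b_7=\mathbf b_1+\mathbf b_4. \tag{8}$$

**Lemma 11.** *Let $d\ge0$ and $K\ge8d/3$ be integers. The $K$-fold nested Strassen algorithm has an execution with $O(2^d)$ words of fast memory, $O(7^K(2/3)^d)$ writes, $O(7^K)$ reads, and $O((d+1)7^K)$ arithmetic operations.*

*Proof.* Put $h=\lceil5d/8\rceil$, so that $h\le d$ and $2h\le K$. The inequalities $3^5<2^8$, $(5/7)^5<(2/3)^4$ and $(6/7)^8<(2/3)^3$ imply

$$3^h\le3\cdot2^d,\qquad(5/7)^{2h}\le(2/3)^d,\qquad6^K\le7^K(2/3)^d. \tag{9}$$

Call the first $2h$ positions of a word its *window*. For $w\in[7]^K$, write $\hat x_w=\mathbf a_w^Tx$ and $\hat y_w=\mathbf b_w^Ty$.

*Step 1. Store a subset of the operands.* Compute and write $\hat x_w$ and $\hat y_w$ for all $w\in[5]^{2h}\times[7]^{K-2h}$, applying one Kronecker factor at a time. Each stage enlarges the array by a factor of at least $5/4$, and each new entry depends on at most two old entries. The numbers of reads, writes and operations are therefore $O(5^{2h}7^{K-2h})$. By (9), this is $O(7^K(2/3)^d)$.

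*Step 2. Form the products in batches.* Suppose that $w$ has $j$ letters of $\Lambda$ in its window, and put $e=\min\{j,h\}$. The *batch* of $w$ consists of the $3^e$ words obtained by letting the first $e$ of these letters vary over $\Lambda$. Since $h\le d$, every tile is a disjoint union of batches, all with the same $e$ varying positions.

Let $z$ count the letters 6 and 7 at the other positions of the window. This number is constant on a batch. Fill the varying positions with any element of $\{1,2,5\}^e$. By (8), the corresponding value of $\hat x$ is a signed sum of $2^z$ stored values. Compute these $3^e$ sums in fast memory.

Next, treat the varying positions one at a time. At each position, use (8) to replace every triple of values with letters $1,2,5$ by the triple with letters $1,6,7$. This yields all values $\hat x_w$ of the batch. Obtain the values $\hat y_w$ in the same way from $\{1,3,4\}^e$, and multiply.

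A batch needs $O(3^e)=O(2^d)$ words of fast memory and no writes. It takes $2\cdot3^e2^z$ reads and $O(3^e(2^z+e))$ operations.

To total these costs, choose $w$ uniformly from $[7]^K$. Given the positions of its letters in $\Lambda$, those letters are independent and uniform in $\Lambda$. Also, $j$ is binomial with parameters $2h$ and $3/7$. Hence

$$\mathbb E\,2^z=\mathbb E\,(5/3)^{\max\{j-h,0\}}\le1+(3/5)^h(9/7)^{2h}=1+(243/245)^h\le2.$$

All batches together take at most $4\cdot7^K$ reads and $O((d+1)7^K)$ operations.

*Step 3. Compress each tile.* Since $\mathbf c_1=\mathbf c_6+\mathbf c_7$, we have

$$[\mathbf c_1\ \mathbf c_6\ \mathbf c_7]=[\mathbf c_6\ \mathbf c_7]\,\mathbf E,\qquad\mathbf E=\begin{bmatrix}1&1&0\\1&0&1\end{bmatrix}.$$

Process the tiles one at a time, running Step 2 on their batches as needed. For a tile $T$ with $f$ stars, we compute $\mathbf E^{\otimes f}\pi_T$. Apply $\mathbf E^{\otimes e}$ to each batch as soon as it is formed. Combine the results by a depth-first recursion over the other $f-e$ stars, in which a call at height $i$ turns three vectors of length $2^{e+i-1}$ into one of length $2^{e+i}$.

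This takes $O(3^e+2^f)=O(2^d)$ words and $O(3^f)$ operations. Write the $2^f$ results. By Lemma 8 and (9), all tiles together take $O(7^K(2/3)^d)$ writes.

*Step 4. Assemble the output.* For $0\le\ell\le K$ and a tile $T$ of $[7]^\ell$, define

$$Z_T=\big(\mathbf E^{\otimes f(T)}\otimes\mathbf C^{\otimes(K-\ell)}\big)\,\pi_{T\times[7]^{K-\ell}}.$$

This vector has $2^{f(T)}4^{K-\ell}$ entries. For $\ell=K$ it was written in Step 3, and for $\ell=0$ it is the output.

Let $\ell<K$. If $f(T)=d$, the tiles extending $T$ by one position are $T1,\dots,T7$, and

$$Z_T=\sum_{i=1}^7\mathbf c_i\otimes Z_{Ti}.$$

If $f(T)<d$, they are $T{*},T2,\dots,T5$, and

$$Z_T=\mathbf c_6\otimes Z'_{T*}+\mathbf c_7\otimes Z''_{T*}+\sum_{i=2}^5\mathbf c_i\otimes Z_{Ti}.$$

Here $Z'_{T*}$ and $Z''_{T*}$ are the halves of $Z_{T*}$ corresponding to the two rows of its last factor $\mathbf E$. In both formulas, $\mathbf c_i$ is inserted in the tensor position of level $\ell+1$.

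Each entry at level $\ell$ is thus a combination of at most seven entries at level $\ell+1$. Compute the levels in decreasing order with $O(1)$ words of fast memory. By Lemma 8 and (9), the numbers of reads, writes and operations are

$$O\Big(\sum_{\ell=0}^K4^{K-\ell}\big(7^\ell(2/3)^d+6^\ell\big)\Big)=O\big(7^K(2/3)^d\big).$$

The batches partition $[7]^K$, so each product is formed exactly once. ∎

To prove Theorem 3(ii), write $k=K+v$ and apply Lemma 11 with $2^v\times2^v$ blocks in place of scalars. Evaluate each block product in fast memory by the usual recursion, using $O(4^v)$ words and $O(7^v)$ operations. For an absolute constant $M_0\ge1$, the resulting execution needs at most $M_04^v2^d$ words of fast memory. It satisfies

$$W=O\big(7^k(4/7)^v(2/3)^d\big),\qquad Q=O\big(7^k(4/7)^v\big), \tag{10}$$

and performs $O(7^k+d\,7^k(4/7)^v)$ operations.

Given $M$ and $s$, choose

$$d=\big\lfloor\min\{\log_{3/2}s,\ \log_2(M/M_0)\}\big\rfloor,\qquad v=\Big\lfloor\log_4\frac{M}{M_02^d}\Big\rfloor.$$

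The execution fits in fast memory, and $4^v2^d=\Theta(M)$. The hypothesis on $s$ gives $(3/2)^d=\Theta(s)$ and $2^d\le(n^2/M)^{3/13}$. Therefore

$$4^K=n^2/4^v\ge2^d\,n^2/M\ge4^{8d/3},$$

as Lemma 11 requires. Finally, since $(9/4)^{1-q}=7/4$,

$$7^k(4/7)^v=\Theta\big(Q_0(7/4)^{d/2}\big)=\Theta\big(s^{1-q}Q_0\big).$$

Substituting into (10) gives the bounds on $W$ and $Q$. The operation count follows from $d\le\log_2M$. ∎

## 7 Conclusion

When each product is formed once, the write cost of a nested bilinear algorithm is governed by the weighted rank expansion of its decoding matrix. For Strassen's algorithm, the exponent $\log_23$ found in [11] is the true exponent for writes up to $M=n^{0.412\ldots}$. Beyond that point, the equations $3^p-2^p=2$ and $4^p-3^p=2$ determine the cost until the output size dominates.

Several questions remain. We do not know whether the factor polynomial in $k$ in Theorem 1 can be removed for every base algorithm. For Strassen's algorithm with $M>n^{3/8}$, we determine the least number of writes and an initial part of the tradeoff, but not the number of reads needed at the write optimum. Finally, our bounds concern a fixed set of products. They do not apply when products are recomputed or additional products are introduced.
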